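# Measurement-Based Network Monitoring: A Short Proof of the Missing Information Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ji and Elwalid bounded the error of multicast loss inference from below, and hence the number of probes needed, by the convergence rates of decoupled expectation-maximization (EM) recursions. Their proof uses a matrix series and a condition on a spectral radius. We prove the bound by differentiating one scalar identity and expanding one square. The spectral condition disappears, and the bound holds at each node separately. As in their theorem, the error is the large-sample posterior variance at an interior, nondegenerate maximum of the likelihood. As in their proof, the rates are the diagonal entries of the EM speed matrix. We also show that the closed form they give for these rates is a different quantity, with which the bound can fail. When all link probabilities are estimated, we give an exact expression for the error in terms of that closed form.**

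***Index Terms*—EM algorithm, Fisher information, missing information, multicast inference, sample complexity.**

## I. Introduction

MONITORS at the edge of a network can estimate losses in its interior, because a multicast probe dropped on one link is missed by every receiver below that link. The interior is never observed, and this missing information is paid for in probes. How many probes does a given accuracy require?

Ji and Elwalid [1] answer with a lower bound. Each unobservable node contributes its complete-data variance divided by the convergence rate of its decoupled EM recursion. Their proof starts from the matrix identity relating the EM Jacobian to the missing information. It separates the diagonal part from the off-diagonal part, expands an inverse in a Neumann series, and examines the terms up to second order. The expansion requires the off-diagonal part to have spectral radius less than one.

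Is the series necessary? It is not. A decoupled recursion is the EM algorithm for one link when all other links are known. With one unknown, the relation between variance and convergence rate follows from the product rule, and making the other links unknown can only increase the variance. The resulting proof needs no matrix rate identity, no series, no remainder estimate, and no spectral condition.

Which convergence rate enters the bound? Two descriptions are treated as equivalent in [1]. The first, which introduces the theorem and on which its proof rests, is the diagonal of the speed matrix. For this rate we prove the theorem in full. The second is a closed form obtained from a simplified recursion. The two are not equal, and with the second the stated inequality is false on a tree with two receivers. We give this counterexample and a correct replacement. The short proof depends on neither.

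The closest work, besides [1], is classical. Dempster, Laird, and Rubin [2] related the speed of EM to the fraction of observed information, and Meng and Rubin [3] used the relation to compute variances. That nuisance parameters can only raise the Cramér–Rao bound is a textbook fact [4], [5]. Our observation is that the one-parameter cases of these two facts give the whole theorem; we derive both directly. The loss model is due to Cáceres *et al.* [6], who obtained the asymptotic covariance of the maximum likelihood estimator in matrix form and its expansion for small losses. Zhu [7] gave variance formulas based on the scalar Fisher information of a path. Our exact expression uses the form of the likelihood given by Deng *et al.* [8] and the projection idea of Hoeffding [9].

Sections II and III set up the problem. Section IV states the results, Section V gives the counterexample, and Section VI concludes. Appendix I contains the entire proof of the main theorem.

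## II. Problem

Consider a multicast tree with source $0$. Its leaves form the set $O$ of monitors. The other nonsource nodes form the set $U$ of unobservable nodes, each having at least two children. Put $N=U\cup O$. Node $j$ has parent $f(j)$ and set of children $C(j)$.

For each probe, the link into node $j$ works ($Z_j=1$) with probability $\alpha_j\in(0,1)$ and otherwise fails ($Z_j=0$), independently across links and probes. The nodal states are $X_0=1$ and $X_j=X_{f(j)}Z_j$. A probe reaches $j$ with probability $A_j$, where $A_0=1$ and $A_j=A_{f(j)}\alpha_j$. Only $y=(X_j)_{j\in O}$ is recorded, and $n$ probes give the data $D_{\rm inc}=(y^{(1)},\dots,y^{(n)})$.

Let $K$ index the unknown parameters. We allow both $K=N$ and $K=U$. In the latter case the leaf probabilities are held at known values.

## III. Missing Data Formulation

### A. Model

A feasible vector $x$ of nodal states has probability

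$$p_c(x)=\prod_{j\in N}\alpha_j^{x_j}(1-\alpha_j)^{x_{f(j)}-x_j}.\tag{1}$$

The probability $p(y)$ of a measurement is the sum of $p_c(x)$ over the states compatible with it. Write $\ell(\alpha)=\frac1n\sum_i\log p(y^{(i)})$ and $\partial_j=\partial/\partial\alpha_j$.

### B. EM Algorithm and Convergence Rate

The E-step and M-step compute, respectively,

$$F_j(\alpha)=\frac1n\sum_{i=1}^n\mathbf E_\alpha[X_j\mid y^{(i)}],\qquad M_j(\alpha)=\frac{F_j(\alpha)}{F_{f(j)}(\alpha)}.\tag{2}$$

Here $F_0=1$. The denominators are positive, since every measurement is compatible with all internal links working. One iteration replaces $\alpha_j$ by $M_j(\alpha)$ for $j\in K$.

Let $\hat\alpha$ be an interior local maximizer of $\ell$. Other hatted quantities are evaluated at $\hat\alpha$. The speed matrix is $I-DM(\hat\alpha)$, where $DM$ is the Jacobian. Discarding its off-diagonal entries decouples the recursions [1, Sec. V-C], and the $j$th recursion then has convergence rate

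$$\hat\lambda_j=1-\partial_jM_j(\hat\alpha).\tag{3}$$

### C. Missing Information and Estimation Error

The observed information is the matrix $J=-\nabla^2\ell(\hat\alpha)$, indexed by $K$. In the notation of [1], $J=I_{\rm com}-I_{\rm miss}$, where $I_{\rm com}$ is diagonal and $I_{\rm miss}$ is the conditional covariance of $\nabla\log p_c$ given $y$, averaged over the probes. The complete-data variance is

$$\hat\sigma_j^2=\frac{\hat\alpha_j(1-\hat\alpha_j)}{\hat A_{f(j)}}.$$

As in [1, Sec. V-A], $J$ is taken to be nonsingular, and the true parameter $\alpha^*$ has posterior covariance $J^{-1}/n$ about $\hat\alpha$. Thus the estimation error $\sum_{j\in W}\mathbf E[(\alpha_j^*-\hat\alpha_j)^2\mid D_{\rm inc}]$ on a set $W\subseteq K$ means

$$\mathcal E_W=\frac1n\sum_{j\in W}(J^{-1})_{jj}.\tag{4}$$

This is the usual large-sample convention.¹ Since $\hat\alpha$ is a maximizer and $J$ is nonsingular, $J$ is positive definite.

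> ¹ No prior is specified in [1], and (4) is not an exact finite-sample posterior moment. It is the leading term of one. Fix the empirical frequencies, suppose $\hat\alpha$ is the only maximizer on the closed parameter cube, and take a prior density continuous and positive on that cube. Then $\ell(\alpha)\le\ell(\hat\alpha)-c\|\alpha-\hat\alpha\|^2$ for some $c>0$. Substituting $\alpha=\hat\alpha+h/\sqrt n$ and using dominated convergence shows that $n$ times the exact posterior error tends to $\sum_{j\in W}(J^{-1})_{jj}$.

## IV. Analysis

### A. Bounds

*Theorem 1:* Let $K=U$ or $K=N$, and let $\hat\alpha$ be an interior local maximizer of the likelihood with $J$ nonsingular. For every $j\in U$, the rate (3) is positive and

$$(J^{-1})_{jj}\ge\frac{\hat\sigma_j^2}{\hat\lambda_j}.\tag{5}$$

Consequently, the estimation error (4) satisfies

$$\mathcal E_U\ge\frac1n\sum_{j\in U}\frac{\hat\sigma_j^2}{\hat\lambda_j},\tag{6}$$

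and achieving $\mathcal E_U\le\delta$ requires

$$n\ge\frac1\delta\sum_{j\in U}\frac{\hat\sigma_j^2}{\hat\lambda_j}.\tag{7}$$

See Appendix I for the proof. Inequalities (6) and (7) are (11) and (12) of [1], without the hypothesis on the spectral radius.

The right side of (5), divided by $n$, is the error that would remain at node $j$ if every other link probability were revealed. Revealing them cannot hurt, however strongly the links are coupled. This is why the size of the off-diagonal information plays no role.

### B. Evaluation of Convergence Rate

Can the rate be read off from the tree? Let *branch* $k$ consist of the link into $k$ and all links below it. Put $B_k=1$ if this branch contains a working path from $f(k)$ to a monitor, and $B_k=0$ otherwise. Let $\beta_k=\mathbf E B_k$, so that $0<\beta_k\le\alpha_k$. For $j\in U$ and $k\in C(j)$, define

$$q_j=\prod_{r\in C(j)}(1-\beta_r),\qquad \pi_k=\frac{q_j}{1-\beta_k},\qquad \rho_j=1-q_j-\sum_{r\in C(j)}\pi_r\beta_r.\tag{8}$$

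Thus $q_j$ is the probability that no child branch of $j$ has a working path, and $\rho_j>0$ is the probability that at least two do.

The closed form given for the rate in [1, eq. (13)] is $\hat\rho_j$. It comes from the simplified recursion [1, eq. (56)], in which certain model probabilities are frozen at their empirical values. Freezing them preserves the fixed point but changes the derivative. Section V shows that $\hat\rho_j$ cannot in general replace $\hat\lambda_j$ in (6).

### C. Exact Estimation Error

The closed form does enter the error, in a different way. Put $w_j=q_j/\rho_j$ for $j\in U$, and $w_j=0$ at the source and the leaves.

*Theorem 2:* Let $K=N$, and let $\hat\alpha$ be an interior stationary point of the likelihood. Then $J$ is positive definite, and for every $j\in N$,

$$(J^{-1})_{jj}=\hat\sigma_j^2+\frac{\hat\alpha_j}{\hat A_{f(j)}}\left(\hat w_j+\hat\alpha_j\hat w_{f(j)}\right).\tag{9}$$

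See Appendix II for the proof. The variance of a link is its complete-data variance plus one penalty for each unobservable endpoint.

### D. Uniform Losses

For uniform losses, the closed form still gives a lower bound, provided that we either count the error at the leaf links or allow a factor equal to the number of children.

*Corollary:* In the setting of Theorem 2, suppose that all $\hat\alpha_j$ are equal and that each node in $U$ has at most $k_c$ children. Then

$$\frac1n\sum_{j\in U}\frac{\hat\sigma_j^2}{\hat\rho_j}\le\min\{\mathcal E_N,\;k_c\,\mathcal E_U\}.\tag{10}$$

See Appendix III for the proof. The left side is the quantity from which [1] derives its growth rates for uniform trees. The corollary does not cover the local losses also studied there, for which (9) can be used.

## V. Numerical Example

Take one unobservable node $1$ with two monitors $2$ and $3$ as its children. Suppose that the measurements $11,10,01,00$ occur with frequencies $9/32,\,3/32,\,3/32,\,17/32$. The vector $\hat\alpha=(1/2,3/4,3/4)$ reproduces these frequencies exactly, so it maximizes the likelihood. We have $\hat\sigma_1^2=1/4$ and $\hat\rho_1=9/16$.

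The state $X_1$ is uncertain only when $y=00$, and then it equals $1$ with probability $1/17$. In that case $\nabla\log p_c$ is $(2,-4,-4)^t$ if $X_1=1$, and $(-2,0,0)^t$ otherwise. With $v=(1,-1,-1)^t$, this gives

$$I_{\rm com}=\operatorname{diag}\left(4,\tfrac83,\tfrac83\right),\qquad I_{\rm miss}=\frac{17}{32}\cdot\frac{16}{289}\cdot16\,vv^t=\frac8{17}\,vv^t.$$

The off-diagonal part of $I_{\rm miss}$ has spectral radius $16/17$ if $K=N$. If $K=U$, only the $(1,1)$ entries are retained and the radius is $0$. The hypothesis of [1] therefore holds in both cases. Inverting $J$ gives

$$n\mathcal E_U=\frac{17}{60}\quad(K=U),\qquad n\mathcal E_U=\frac{11}{36}\quad(K=N).$$

Both values are smaller than $\hat\sigma_1^2/\hat\rho_1=4/9$. Hence (6) fails with $\hat\rho_1$ in place of $\hat\lambda_1$, for every $n$ divisible by $32$.

The decoupled EM recursion in this example is

$$t\longmapsto\frac{15}{32}+\frac{17}{32}\cdot\frac{t}{16-15t}.$$

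Its derivative at $t=1/2$ is $2/17$, so $\hat\lambda_1=15/17$. Theorem 1 gives $n\mathcal E_U\ge17/60$, which is attained when $K=U$. Theorem 2 gives $1/4+(1/2)(1/9)=11/36$, in agreement with the direct inversion.

## VI. Conclusion

The missing information bound compares the estimation of a whole network with the estimation of one link at a time. Seen this way, it has a proof of a few lines and needs no spectral condition. The rate in the bound must be the diagonal EM rate. The probability that two branches deliver a probe is a different quantity, whose effect on the large-sample error is given by (9) when all links are estimated.

## Appendix I
## Proof of Theorem 1

By (1), and because $p(y)$ is a finite sum of terms $p_c(x)$,

$$S_j:=\partial_j\log p_c(X)=\frac{X_j-\alpha_jX_{f(j)}}{\alpha_j(1-\alpha_j)},\qquad \partial_j\log p(y)=\mathbf E[S_j\mid y].\tag{11}$$

Averaging over the probes and using (2) gives

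$$\partial_j\ell(\alpha)=\frac{F_{f(j)}(\alpha)}{\alpha_j(1-\alpha_j)}\,\bigl(M_j(\alpha)-\alpha_j\bigr).\tag{12}$$

At $\hat\alpha$ the left side vanishes, so $F_j=\hat\alpha_jF_{f(j)}$ for all $j\in U$. Starting from $F_0=1$, we get $F_{f(j)}=\hat A_{f(j)}$. Thus the two factors in (12) take the values $1/\hat\sigma_j^2$ and $0$ at $\hat\alpha$. Differentiating (12) in $\alpha_j$ therefore yields

$$J_{jj}=\hat\lambda_j/\hat\sigma_j^2.$$

Since $J$ is positive definite, $\hat\lambda_j>0$. Let $e_j$ be the $j$th unit vector and put $u=J^{-1}e_j-e_j/J_{jj}$. Then

$$0\le u^tJu=(J^{-1})_{jj}-\frac1{J_{jj}}=(J^{-1})_{jj}-\frac{\hat\sigma_j^2}{\hat\lambda_j}.$$

This is (5). Summing over $U$ gives (6), and hence (7).

Q.E.D.

## Appendix II
## Proof of Theorem 2

All quantities and expectations are taken at $\hat\alpha$, and we omit the hats. We construct a basis dual to the observed scores $s_j=\partial_j\log p(y)$ and show that its covariance matrix is $J^{-1}$.

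*1) The likelihood.* Put $Y_0=1$, and for $j\in N$ let $Y_j=X_{f(j)}B_j$. This indicates that some monitor at or below $j$ receives the probe, so it is a function of $y$. A given measurement occurs exactly when $Z_j=1$ wherever $Y_j=1$, and $B_j=0$ wherever $Y_{f(j)}=1$ and $Y_j=0$. These conditions involve disjoint sets of links. Hence, as in [8],

$$\log p(y)=\sum_{j\in N}\left[Y_j\log\alpha_j+(Y_{f(j)}-Y_j)\log(1-\beta_j)\right].\tag{13}$$

Let $\mathcal L$ be the space of mean-zero affine functions of $(Y_j)_{j\in N}$. Its dimension is at most $|N|$, and by (13) it contains every $s_j$.

*2) Observable substitutes for the states.* For $j\in U$, put

$$H_j=1-\prod_{k\in C(j)}(1-B_k)-\sum_{k\in C(j)}\pi_kB_k.$$

The $B_k$ here are independent, and $\mathbf EH_j=\rho_j$. In $\mathbf E[H_j\mid B_k]$, the terms involving $B_k$ are $-\pi_k(1-B_k)-\pi_kB_k=-\pi_k$. The conditional mean is therefore constant:

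$$\mathbf E[H_j\mid B_k]=\rho_j,\qquad k\in C(j).\tag{14}$$

In particular, $H_j$ is uncorrelated with each $B_k$. Taking the variance of $\prod_k(1-B_k)=1-H_j-\sum_k\pi_kB_k$, and using $\pi_k(1-\beta_k)=q_j$, we obtain

$$\operatorname{Var}H_j=q_j(1-q_j)-\sum_k\pi_k^2\beta_k(1-\beta_k)=q_j\rho_j.$$

Set $R_j=X_j(H_j/\rho_j-1)$ for $j\in U$, and $R_j=0$ at the source and the leaves. Since $X_j$ is independent of $H_j$, we have $\mathbf ER_j=0$ and $\mathbf ER_j^2=A_jw_j$. The variable $T_j=X_j+R_j$ is affine in $Y$. Indeed, it equals $(Y_j-\sum_{k\in C(j)}\pi_kY_k)/\rho_j$ for $j\in U$, and $Y_j$ otherwise.

*3) Orthogonality.* By (14) and independence of the links, $R_j$ is orthogonal to any function of the links that involves at most one child branch of $j$. Every $X_i$ and every $S_i$ is such a function. So is $R_i$, when $i\ne j$ and $i$ is not an ancestor of $j$. Any two distinct nodes can be labeled in this way, so

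$$\mathbf E[R_jS_i]=0\ \text{ for all } i,j,\qquad \mathbf E[R_jR_i]=0\ \text{ for } i\ne j.$$

Also, $S_j=X_{f(j)}(Z_j-\alpha_j)/(\alpha_j(1-\alpha_j))$ has mean zero and variance $1/\sigma_j^2$. If $j\ne i$ and $j$ is not an ancestor of $i$, then $Z_j$ is independent of $X_{f(j)}S_i$. Hence the $S_j$ are mutually orthogonal.

For $j\in N$, define

$$\psi_j=\frac{T_j-\alpha_jT_{f(j)}}{A_{f(j)}}=\sigma_j^2S_j+\frac{R_j-\alpha_jR_{f(j)}}{A_{f(j)}}\in\mathcal L.$$

Since $\psi_j$ is a function of $y$, (11) and the orthogonality relations give

$$\mathbf E[\psi_js_i]=\mathbf E[\psi_jS_i]=\mathbf 1\{i=j\},\qquad \mathbf E\psi_j^2=\sigma_j^2+\frac{\alpha_jw_j+\alpha_j^2w_{f(j)}}{A_{f(j)}}.\tag{15}$$

*4) Inversion.* By the first part of (15), each of the families $(s_j)$ and $(\psi_j)$ is linearly independent, and hence a basis of $\mathcal L$. Thus $G=\mathbf E[ss^t]$ is positive definite, $s=G\psi$, and $\mathbf E[\psi\psi^t]=G^{-1}$.

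It remains to show that $J=G$. At a stationary point every $s_j$ has sample mean zero, and therefore so does every element of $\mathcal L$. Every affine function of $Y$ consequently has sample mean equal to its expectation. By (13), this applies to the entries of $\nabla^2\log p$. Hence $J=-\mathbf E[\nabla^2\log p]=G$, where the last equality follows by differentiating $\sum_yp(y)=1$ twice. The second part of (15) is now (9).

Q.E.D.

## Appendix III
## Proof of the Corollary

We again omit the hats, and write $a$ for the common link probability. For $j\in U$, (8) and $\beta_k\le a$ give

$$\frac1{\rho_j}=1+w_j\Bigl(1+\sum_{k\in C(j)}\frac{\beta_k}{1-\beta_k}\Bigr)\le1+w_j\,\frac{1-a+|C(j)|a}{1-a}\le1+\frac{|C(j)|\,w_j}{1-a}.$$

Multiplying by $\sigma_j^2$ yields

$$\frac{\sigma_j^2}{\rho_j}\le\sigma_j^2+|C(j)|\,\frac{a\,w_j}{A_{f(j)}}.\tag{16}$$

By (9), the right side is at most $k_c(J^{-1})_{jj}$, which gives the bound $k_c\mathcal E_U$. Moreover, for each child $k$ of $j$, the expression (9) for $(J^{-1})_{kk}$ contains the term $a^2w_j/A_j=aw_j/A_{f(j)}$. Every child has only one parent, so the sum of (16) over $U$ is at most $\operatorname{Tr}J^{-1}=n\mathcal E_N$.

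Q.E.D.
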